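# THE GREEDY RATE OF A GENERAL TENSOR SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best rank-one approximation ratio of a tensor space bounds the progress of one step of the greedy rank-one update algorithm. We ask whether it also describes the algorithm in the long run. For real general tensors of order $m\ge3$, we show that it does so in the worst case, up to a constant depending only on $m$. Every space with dimensions $2\le n_1\le\cdots\le n_m$ contains a tensor whose residual is multiplied in norm by the same factor $1-O_m(1/(n_1\cdots n_{m-1}))$ at every step. Typical behavior can be very different. A run on a real $2\times2\times2$ tensor terminates within four steps, or converges linearly with factor $1/\sqrt5$, or converges superlinearly with R-order $\sqrt3$ or $1+\sqrt2$. The last case holds for almost every such tensor.

**Key words.** tensors, best rank-one approximation ratio, greedy algorithm, convergence rate

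## 1. Introduction.

The greedy rank-one update algorithm expands a tensor by repeatedly subtracting a best rank-one approximation from the residual. It is used for tensor deflation and for separated representations of solutions of high dimensional equations [2], [4], [12].

Qi [9] introduced the best rank-one approximation ratio $\mathrm{App}(\mathbb V)$ of a tensor space $\mathbb V$, and showed that each step multiplies the norm of the residual by at most $\sqrt{1-\mathrm{App}(\mathbb V)^2}$. Li, Nakatsukasa, Soma, and Uschmajew [7] proved that Qi's lower bound for this ratio is sharp for general tensors, up to a constant depending on the order. Thus the *first* step can be about as slow as Qi's estimate allows.

This does not determine the convergence rate, because residuals are not arbitrary tensors. For matrices the estimate is attained at the first step, yet the algorithm terminates. For $2\times2\times2$ tensors, Stegeman and Comon [11] showed that one step takes a generic tensor to a hypersurface. It is therefore natural to ask whether a single tensor can keep the algorithm as slow as Qi's estimate *forever*. We know of no earlier lower bound of this kind. We show that such a tensor exists in every real general tensor space of order $m\geq3$, up to a constant in the exponent which depends only on $m$.

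Section 2 defines the greedy rate of a tensor space. In section 3, we classify all runs on $2\times2\times2$ tensors. Almost all of them converge superlinearly, but one tensor reproduces itself at each step. In section 4, we construct a large family of rank-one tensors which interact weakly. In section 5, we attach a copy of the self-reproducing tensor to each member of this family and obtain the main result, Theorem 5.2. Section 6 lists three open questions.

## 2. General discussion.

Let $2\le n_1\le\cdots\le n_m$, and let $\mathbb V=\mathbb V(m;n_1,\dots,n_m)=\bigotimes_{j=1}^m\mathbb R^{n_j}$, with the Frobenius norm $\|\cdot\|$. Put $D=n_1\cdots n_{m-1}$. Define

$$\sigma(\mathcal A)=\max\{|\langle\mathcal A,\mathcal X\rangle|:\mathcal X\text{ has rank one},\ \|\mathcal X\|=1\},\qquad \mathrm{App}(\mathbb V)=\min_{\mathcal A\ne\mathcal O}\frac{\sigma(\mathcal A)}{\|\mathcal A\|}.$$

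The best rank-one approximations of $\mathcal A$ are the tensors $\mathcal B=\langle\mathcal A,\mathcal X\rangle\mathcal X$, where $\mathcal X=x^{(1)}\otimes\cdots\otimes x^{(m)}$ is a maximizer. They satisfy $\|\mathcal A-\mathcal B\|^2=\|\mathcal A\|^2-\sigma(\mathcal A)^2$. They also satisfy the *optimality condition*: the contraction of $\mathcal A-\mathcal B$ with any $m-1$ of the vectors $x^{(j)}$ is zero.

A *run* on $\mathcal A$ is a sequence $\mathcal A^{(0)}=\mathcal A$, $\mathcal A^{(k+1)}=\mathcal A^{(k)}-\mathcal B^{(k)}$, where $\mathcal B^{(k)}$ is an exact best rank-one approximation of $\mathcal A^{(k)}$. We define the *greedy rate* of $\mathbb V$ as

$$\gamma(\mathbb V)=\sup\ \limsup_{k\to\infty}\|\mathcal A^{(k)}\|^{1/k},$$

where the supremum is over all runs in $\mathbb V$. By (2.6) and Theorem 3.1 of [9],

$$\|\mathcal A^{(k)}\|^2\le[1-\mathrm{App}(\mathbb V)^2]^k\|\mathcal A\|^2,\qquad \mathrm{App}(\mathbb V)^2\ge 1/D. \tag{2.1}$$

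Hence $1-\gamma(\mathbb V)^2\ge\mathrm{App}(\mathbb V)^2$. Our aim is to reverse this inequality up to a constant. For $m=2$ no constant independent of the dimensions will do, since then $\gamma(\mathbb V)=0$.

## 3. The space of $2\times2\times2$ tensors.

Choose an orthonormal basis $e_0,e_1$ in each mode, and write $e_{ijk}=e_i\otimes e_j\otimes e_k$. Denote

$$[\alpha_1,\alpha_2,\alpha_3;\beta]=\alpha_1e_{011}+\alpha_2e_{101}+\alpha_3e_{110}+\beta e_{111}.$$

By the optimality condition, every residual has this form in bases for which the subtracted term is a multiple of $e_{000}$. This is the generalized Schmidt form of [1]. Reversing basis vectors changes the four signs independently.

Call a tensor *degenerate* if it is the product of a vector in one mode and a matrix in the other two. A run on a degenerate tensor terminates within two steps.

**LEMMA 3.1.** *Let $\mathcal R=[\alpha_1,\alpha_2,\alpha_3;\beta]$ with all $\alpha_j>0$ and $\beta\ge0$, and let $\mathcal R'$ be a residual after one step. Then either $\beta=0$ and $\mathcal R'$ is degenerate, or there are $t_1,t_2,t_3>0$ such that, in suitable bases,*

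$$\mathcal R'=\sigma(\mathcal R)\,t_1t_2t_3\,[1/t_1,1/t_2,1/t_3;2], \tag{3.1}$$

*and, with $L=\beta+\sum_j\alpha_jt_j$,*

$$\frac{t_j}{1+t_j^2}=\frac{\alpha_j}{L},\qquad \sum_{j=1}^3\frac{t_j^2}{1+t_j^2}=1-\frac\beta L. \tag{3.2}$$

*In the second case, $t_it_j<1$ for $i\ne j$, and $t_i-t_j$ has the same sign as $\alpha_i-\alpha_j$.*

*Proof.* Let $x^{(1)}\otimes x^{(2)}\otimes x^{(3)}$ be the maximizer used. If $x^{(1)}=\pm e_0$, the subtracted term must be $\alpha_1e_{011}$. Then $\mathcal R'$ is degenerate, and the optimality condition gives $\beta=0$. The other modes are similar.

Otherwise $x^{(j)}$ is proportional to $t_je_0+e_1$, where $t$ maximizes $|L|/\prod_j(1+t_j^2)^{1/2}$. Differentiation gives the first equations in (3.2), so each $t_j$ has the sign of $L$. If $\beta>0$, then $L>0$, as otherwise $-t$ would give a larger value. If $\beta=0$, we may make $L>0$ by reversing $e_1$ in all three modes.

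Multiplying the first equations by $t_j$ and adding gives the last equation in (3.2), which implies $t_it_j<1$. The assertion on signs follows from

$$\frac{\alpha_i-\alpha_j}{L}=\frac{(t_i-t_j)(1-t_it_j)}{(1+t_i^2)(1+t_j^2)}.$$

Now use the bases obtained by normalizing $t_je_0+e_1$ and $-e_0+t_je_1$. In these bases, $\mathcal R=\sigma(\mathcal R)e_{000}+[\alpha_1',\alpha_2',\alpha_3';\beta']$, and the old vector $e_0$ is proportional to $(t_j,-1)$. The contraction of $\mathcal R$ with the old $e_0$ in modes 2 and 3 is zero. Thus

$$\alpha_1'=-\sigma(\mathcal R)t_2t_3,\qquad \beta'=\alpha_2't_2+\alpha_3't_3.$$

These equations and their analogues give (3.1) after a change of signs. □

**PROPOSITION 3.2.** *The tensor $\mathcal G=[1,1,1;1]$ has a unique run, and $\mathcal G^{(k)}$ equals $5^{-k/2}\mathcal G$ up to orthogonal changes of bases.*

*Proof.* By Lemma 3.1 and its proof, every maximizer has $t_1=t_2=t_3=t>0$ with $t(1+3t)=1+t^2$. Hence $t=1/2$ and $\sigma(\mathcal G)=4/\sqrt5$. Apply (3.1) and induction. □

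Let $A_{(j)}$ be the $2\times4$ unfolding of $\mathcal A$ in mode $j$, and let $\Gamma_j=\det(A_{(j)}A_{(j)}^\top)$. We write $y_k\asymp z_k$ if $y_k/z_k$ lies between two positive constants for all large $k$. The constants may depend on the run.

**THEOREM 3.3.** *Consider a run on $\mathcal A\in\mathbb V(3;2,2,2)$ with $\mathcal A^{(4)}\ne\mathcal O$. It never terminates, and the following hold.*

(a) *If $\Gamma_1=\Gamma_2=\Gamma_3$, then $\|\mathcal A^{(k+1)}\|/\|\mathcal A^{(k)}\|\to1/\sqrt5$.*

(b) *If exactly two of the $\Gamma_j$ are equal, then $-\log\|\mathcal A^{(k)}\|\asymp(\sqrt3)^k$.*

(c) *If the $\Gamma_j$ are distinct, then $-\log\|\mathcal A^{(k)}\|\asymp(1+\sqrt2)^k$.*

*For almost every $\mathcal A$, all runs are infinite and of type* (c). *Moreover, $\gamma(\mathbb V(3;2,2,2))=1/\sqrt5$.*

*Proof.* Write $\mathcal A=\lambda e_{000}+\mathcal A^{(1)}$, where $|\lambda|=\sigma(\mathcal A)$ and $\mathcal A^{(1)}=[\alpha_1,\alpha_2,\alpha_3;\beta]$. Direct calculation gives

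$$\Gamma_1-\Gamma_2=(\lambda^2-\alpha_3^2)(\alpha_2^2-\alpha_1^2).$$

If $\alpha_3=\pm\lambda$, then $e_{110}$ and $\frac12(e_0+e_1)\otimes(e_0\pm e_1)\otimes e_0$ are also maximizers. Their optimality conditions give $\beta=0$ and $|\alpha_1|=|\alpha_2|$. Hence, in all cases, $\Gamma_i=\Gamma_j$ if and only if $|\alpha_i|=|\alpha_j|$.

Since $\mathcal A^{(4)}\ne\mathcal O$, neither $\mathcal A^{(1)}$ nor $\mathcal A^{(2)}$ is degenerate. In particular, all $\alpha_j\neq0$. By Lemma 3.1, every $\mathcal A^{(k)}$ with $k\ge2$ has the form (3.1), and its parameters $t_j$ have the same pattern of equalities as the $\Gamma_j$. Sort them as $a_k\le b_k\le c_k$. Then $b_kc_k<1$, so $b_k<1$. By (3.1),

$$\frac{\|\mathcal A^{(k)}\|^2}{\|\mathcal A^{(k-1)}\|^2}=\frac{E_k}{1+E_k},\qquad E_k=a_k^2b_k^2+a_k^2c_k^2+b_k^2c_k^2+4a_k^2b_k^2c_k^2\asymp b_k^2c_k^2. \tag{3.3}$$

Drop the index $k$, and mark the next step by a prime. Each step reverses the order of the parameters. With $h=1/L$, (3.2) becomes

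$$\begin{gathered}ac'=h(1+c'^2),\qquad bb'=h(1+b'^2),\qquad ca'=h(1+a'^2),\\ 2h=1-\frac{a'^2}{1+a'^2}-\frac{b'^2}{1+b'^2}-\frac{c'^2}{1+c'^2}.\end{gathered}\tag{3.4}$$

In case (a), this reads $a'=(\sqrt{a^2+2}-a)/2$. This map is a contraction of $[0,\infty)$ with fixed point $1/2$. Thus $E_k\to1/4$, which proves (a).

Suppose now that $a<c$. We have $c'>1/3$, for otherwise $h\ge7/20$ and $a\ge3h>1$. By (3.4),

$$\frac{c'}{a'}=\frac ca\cdot\frac{1+c'^2}{1+a'^2},\qquad \frac{c'}{b'}\ge\frac ba,\qquad \frac{b'}{a'}\ge\frac cb. \tag{3.5}$$

So $c_k/a_k$ increases. Since $c'>1/3$, the factor by which it increases is bounded away from one. Hence $c_k/a_k\to\infty$, and $a_k^2<a_k/c_k\to0$.

Also $h\asymp a/c'$, so that

$$a'\asymp\frac a{cc'},\qquad b'\asymp\frac a{bc'}. \tag{3.6}$$

Thus $b'c'\asymp a/b$ and $b''c''\asymp a'/b'\asymp b/c$. By (3.3),

$$\|\mathcal A^{(k+2)}\|/\|\mathcal A^{(k)}\|\asymp a_k/c_k. \tag{3.7}$$

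Multiplying the last equation of (3.4) by $1+c'^2$ gives $2ac'=1-(a/b)b'c'-(a/c)a'c'$. Therefore

$$1-a/b-a/c<2ac'<1. \tag{3.8}$$

Put $x_k=-\log a_k$, so that $x_k\to\infty$.

In case (c), (3.5) keeps $a/b$ bounded away from one. Then (3.8) gives $c'\asymp1/a$, and (3.6) gives

$$x_{k+1}=2x_k+x_{k-1}+O(1),\qquad \log(c_k/a_k)=x_k+x_{k-1}+O(1).$$

Comparing $x_k\pm C$, for a large constant $C$, with solutions of the homogeneous recurrence yields $x_k\asymp(1+\sqrt2)^k$. Now (c) follows from (3.7).

In case (b), the patterns $a<b=c$ and $a=b<c$ alternate. Start from a late step with the first pattern. Then $c,c''\in(1/3,1)$. By (3.8) and (3.6), $c'\asymp1/a$, $a'\asymp a^2$, and $a''\asymp a^3$. Along these steps, $x_{k+2}=3x_k+O(1)$. Hence $\log(c_k/a_k)\asymp3^{k/2}$ along all steps, and (b) follows from (3.7).

Finally, by Lemma 3.1, a run can terminate only if $\alpha_1\alpha_2\alpha_3\beta=0$. Such tensors lie in finitely many smooth images of the seven dimensional manifold $O(2)^3\times\mathbb R^4$, and so form a null set. The polynomials $\Gamma_i-\Gamma_j$ are nonzero, so their zero sets are null too. The value of $\gamma$ follows from (a)–(c) and Proposition 3.2. □

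In this space $\mathrm{App}(\mathbb V)=1/2$ [7], so (2.1) gives the factor $\sqrt3/2$. The true worst-case factor is smaller, and linear convergence occurs only on a null set.

## 4. A two-orthogonal family of rank-one tensors.

Rank-one tensors are *two-orthogonal* if any two of them are orthogonal in at least two modes [13]. Ribot, Horobet, Seigal, and Turatti [10] showed that the largest such family in $\mathbb V$ has $D$ members, and that each term of a two-orthogonal sum is a *critical* rank-one approximation of that sum. We need *best* approximations. The triangle inequality will not suffice, since a family of unit rank-one tensors with $\sum_i|\langle\mathcal U_i,\mathcal X\rangle|\le1$ for all unit rank-one $\mathcal X$ has at most $\sqrt{\dim\mathbb V}$ members [3].

We therefore use random signs, together with sparse vectors of the block type used by Kane and Nelson [6]. Our splitting of terms by size follows the idea of Kahn and Szemerédi [5]. Sharp-order norm bounds for sparse random tensors were recently proved in [8], [14]. We need to identify the maximizers exactly, and we give a self-contained argument.

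Let $m\ge3$. Call the last three modes *wide* and the others *narrow*. Let $\mathbb B$ be the set of tuples $x=(x^{(1)},\dots,x^{(m)})$ of vectors of norm at most one, and write $\mathcal Ux=\langle\mathcal U,x^{(1)}\otimes\cdots\otimes x^{(m)}\rangle$. A maximum over an empty set is zero.

**PROPOSITION 4.1.** *Let $m\ge3$, $0<\varepsilon<1$, and $M\ge1$. There are a positive integer $s$ and a number $\delta>0$, depending only on $m,\varepsilon,M$, with the following property. For all positive integers $d$ and $d_1,\dots,d_{m-3}\le d$, the space*

$$\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_{m-3}}\otimes(\mathbb R^{sd})^{\otimes3}$$

*contains $N\ge\delta d_1\cdots d_{m-3}d^2$ tensors $\mathcal U_i=u_{i1}\otimes\cdots\otimes u_{im}$, with unit factors, such that*

(a) *the family is two-orthogonal;*

(b) *$|\langle u_{ij},u_{i'j}\rangle|\le\varepsilon/M$ whenever $i\ne i'$ and $j$ is wide;*

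(c) *for every index set $J$ with $|J|\le M$, every $k\le N$, and every $x\in\mathbb B$,*

$$\Big|\sum_{i\le k,\ i\notin J}\mathcal U_ix\Big|\le\varepsilon+2\max_{i\notin J}|\mathcal U_ix|^{1/3}.$$

We first describe the construction. We will choose $\tau\in(0,1)$ small, then $s\ge m(M/\varepsilon+7/\tau^2)$, and then $\delta$ small. Put $s_j=s$ and $d_j=d$ in the wide modes, and $s_j=1$ in the narrow modes. Let $P=d_1\cdots d_m/d$. If $\delta P\le1$, a single tensor suffices. So assume that $\delta P>1$, and let $N_0=\lceil2\delta P\rceil\le3\delta P$.

Arrange the coordinates of mode $j$ in $s_j$ rows of length $d_j$. For $i\le N_0$, form a set $S_{ij}$ by choosing one coordinate uniformly from each row. Let $u_{ij}$ be $s_j^{-1/2}$ times its indicator vector, and let $\chi_i$ be a uniform random sign. All choices are independent.

Say that $i\ne i'$ *conflict* if $S_{ij}$ meets $S_{i'j}$ in at least $m-1$ modes, or if $|S_{ij}\cap S_{i'j}|\ge m$ in some wide mode. We have $\prod_{l\ne j}d_l\ge P$ and $d^m\ge P$. So a given pair conflicts with probability at most $(ms^3+3s^m)/P$. Let $I$ be the set of indices with no conflict. For small $\delta$, each index lies outside $I$ with probability at most $1/8$. By Markov's inequality,

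$$\Pr(|I|\ge\delta P)\ge3/4. \tag{4.1}$$

For $z\in\mathbb B$, let $p_{ij}(z)=\sum_{v\in S_{ij}}z_v^2$, and let $h_{ij}(z)$ be the number of *hits*, that is, of $v\in S_{ij}$ with $z_v\ne0$. For fixed $j$, the boxes $\prod_{l\ne j}S_{il}$, $i\in I$, are disjoint. Hence

$$\sum_{i\in I}\prod_{l\ne j}p_{il}(z)\le1. \tag{4.2}$$

Let $\varphi_{ij}(z)$ be $\langle u_{ij},z^{(j)}\rangle$ if $j$ is narrow, and the point of $[-\tau,\tau]$ nearest to this number if $j$ is wide. Let $|z|$ denote the entrywise absolute value. Then $\varphi_{ij}(|z|)$ is nondecreasing in $|z|$, and

$$|\varphi_{ij}(z)|\le\varphi_{ij}(|z|)\le p_{ij}(z)^{1/2}\le1.$$

The total number of coordinates is at most $n=msd$. Let $\ell_*$ be the least integer with $n4^{-\ell_*}\le\tau^2$. For $0\le\ell\le\ell_*$, let $Z_\ell$ be the set of points of $\mathbb B$ whose coordinates are multiples of $2^{-\ell}$.

**LEMMA 4.2.** *If $\delta$ is small enough in terms of $m,\tau,s$, then with probability at least $3/4$,*

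$$\Big|\sum_{i\in I,\ i\le k}\chi_i\prod_{j=1}^m\varphi_{ij}(z)\Big|\le74m^3\sqrt\tau\qquad\text{for all }z\in Z_{\ell_*}\text{ and }k\le N_0.$$

*Proof.* Put $w_{ij}(z)=\prod_{l\ne j}\varphi_{il}(|z|)$. We use one argument twice, first to bound $\sum_iw_{ij}^2$ and then to bound the signed sum.

*Step 1. Splitting the increments.* For a list $(l_1,\dots,l_q)$ of modes, put $F_i(z)=\prod_{a=1}^q\varphi_{il_a}(z)$. We use the following lists, each with a threshold $\kappa$.

- The list $\Lambda_0=(1,\dots,m)$ has $\kappa=\sqrt\tau$.
- For $1\le j\le m$, the list $\Lambda_j$ contains each mode other than $j$ twice, and has $\kappa=\tau$. It is used only for $z\ge0$, where $F_i=w_{ij}^2$.

For $z\in Z_\ell$, obtain $z^-$ by rounding each coordinate toward zero to a multiple of $2^{1-\ell}$. For $\ell=0$, this gives $z^-=0$. Then $F_i(z)-F_i(z^-)=\sum_a\Delta_{ia}(\ell,z)$, where

$$\Delta_{ia}(\ell,z)=\prod_{a'<a}\varphi_{il_{a'}}(z)\cdot\big[\varphi_{il_a}(z)-\varphi_{il_a}(z^-)\big]\cdot\prod_{a'>a}\varphi_{il_{a'}}(z^-).$$

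With $W_{ia}(z)=\prod_{a'\ne a}\varphi_{il_{a'}}(|z|)$, we have

$$|\Delta_{ia}(\ell,z)|\le W_{ia}(z)\,h_{il_a}(z)\,s_{l_a}^{-1/2}\,2^{-\ell}. \tag{4.3}$$

Call this increment *light* if $W_{ia}(z)\le\kappa s_{l_a}^{1/2}2^{-\ell}$, and *heavy* otherwise. Let $g_{ia}=4^\ell\Delta_{ia}/\kappa$ for a light increment, and $g_{ia}=0$ for a heavy one. Then $|g_{ia}|\le h_{il_a}$.

For $z\in Z_{\ell_*}$, let $z_\ell\in Z_\ell$ be its rounding toward zero. Then $F_i(z)=\sum_{\ell,a}\Delta_{ia}(\ell,z_\ell)$. At a heavy level, $s_{l_a}^{1/2}2^{-\ell}<W_{ia}(z)/\kappa$. Using (4.3) and $h_{il_a}\le s_{l_a}$, and summing a geometric series, we get

$$\sum_{\ell\text{ heavy}}|\Delta_{ia}(\ell,z_\ell)|\le2W_{ia}(z)^2/\kappa. \tag{4.4}$$

*Step 2. Tail bounds at one point.* Fix $\ell$ and $z\in Z_\ell$. Put

$$\theta=\ell_*-\ell+1,\qquad \nu=2^\ell\sum_v|z_v|,\qquad K=16ms/\tau^2.$$

Then $n\le4^{\ell+\theta}\le Kd$, and each $z^{(j)}$ has at most $\min(\nu,4^\ell)$ nonzero coordinates. In a wide mode, the number $h$ of hits in any fixed set of rows satisfies

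$$\mathbb E\,2^{\theta h}\le\exp(2^\theta4^\ell/d)\le e^K.$$

Expand $p_{ij}$ or $h_{ij}$ as a sum over rows, and apply this bound to the remaining rows, if any. We obtain

$$\mathbb E\,p_{ij}\le\frac1{d_j},\qquad \mathbb E[p_{ij}2^{\theta h_{ij}}]\le\frac{2^\theta e^K}{d_j},\qquad \mathbb E[h_{ij}2^{\theta h_{ij}}]\le\frac{2^\theta e^K\nu}{d_j}. \tag{4.5}$$

If $h_{ij}\ge2$, then for each row there is a hit in some other row. For wide $j$, summing over ordered pairs of distinct rows gives

$$\mathbb E[p_{ij}\mathbf 1_{h_{ij}\ge2}]\le\frac\nu{d^2},\qquad \mathbb E[p_{ij}\mathbf 1_{h_{ij}\ge2}2^{\theta h_{ij}}]\le\frac{4^\theta e^K\nu}{d^2}. \tag{4.6}$$

Let $\xi=Ke^K\nu/(\tau P)$. Choose $\delta$ so that $3\delta Ke^K/\tau\le\log2$. Then $(1+\xi)^{N_0}\le2^\nu$.

For the list $\Lambda_j$ with $j\geq1$, fix a wide mode $b\ne j$. For each position $a$, put $\tilde g_i=g_{ia}\mathbf 1_{h_{ib}\ge2}$ and $Y=\sum_{i\le N_0}\tilde g_i$. Here $0\le\Delta_{ia}\le\prod_{l\ne j}p_{il}$. By convexity, $2^{\theta g}-1\le g2^{\theta h}$ when $h$ is an integer and $0\le g\le h$. Since the modes are independent, (4.5) and (4.6) give

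$$\mathbb E\,2^{\theta\tilde g_i}-1\le\frac{4^\ell}\tau\,\mathbb E\Big[\mathbf 1_{h_{ib}\ge2}\,2^{\theta h_{il_a}}\prod_{l\ne j}p_{il}\Big]\le\frac{4^{\ell+\theta}e^K\nu}{\tau Pd}\le\xi.$$

By independence over $i$ and Markov's inequality,

$$\Pr(Y>B)\le2^{\nu-\theta B}\qquad(B>0). \tag{4.7}$$

For the list $\Lambda_0$, each position $a$, and each choice of sign, put

$$Y=\max_k\ \pm\sum_{i\in I,\,i\le k}\chi_ig_{ia}.$$

Let $\psi(g)=(2^{\theta g}+2^{-\theta g})/2\ge1$. Its power series shows that $\psi(g)-1\le g^22^{\theta h}$ when $h$ is an integer and $|g|\le h$. By (4.3), $g_{ia}^2\le4^\ell\tau^{-1}h_{ia}\prod_{l\ne a}p_{il}$. So (4.5) gives $\mathbb E\,\psi(g_{ia})-1\le\xi$.

Conditionally on the sets $S_{ij}$, which determine $I$ and the $g_{ia}$, Doob's maximal inequality bounds the probability of $Y>B$ by

$$2^{-\theta B}\prod_{i\in I}\psi(g_{ia})\le2^{-\theta B}\prod_{i\le N_0}\psi(g_{ia}).$$

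Taking expectations, we see that (4.7) holds for these variables too.

*Step 3. A union bound.* We have defined at most $2m^2$ variables $Y$ for each pair $(\ell,z)$. Take

$$B_\ell(z)=5\nu+5\cdot4^{\ell-\theta}+\ell+4m.$$

By (4.7),

$$\Pr(Y>B_\ell(z))\le16^{-\theta\nu}\exp(-3\cdot4^{\ell-\theta})\,2^{-\ell-4m}.$$

On the other hand,

$$\sum_{z\in Z_\ell}16^{-\theta\nu}\le\Big(1+2\sum_{r\ge1}16^{-\theta r}\Big)^n\le\exp(3\cdot4^{\ell-\theta}).$$

Thus all the inequalities $Y\le B_\ell(z)$ hold outside an event of probability at most $4m^216^{-m}<1/4$. Assume from now on that they hold.

Let $z\in Z_{\ell_*}$. Coordinate $v$ of $z_\ell$ vanishes unless $2^{-\ell}\le|z_v|$. Hence $\sum_\ell2^{-\ell}\|z_\ell\|_1\le2\sum_vz_v^2\le2m$, and

$$\sum_\ell4^{-\ell}B_\ell(z_\ell)\le10m+\frac53+\frac49+\frac{16m}3\le17m. \tag{4.8}$$

*Step 4. Summation.* First use $\Lambda_j$, $j\geq 1$, with $z\ge0$. We divide the increments of $\sum_{i\in I}w_{ij}(z)^2$, which are nonnegative, into three groups.

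For each $i$, the levels with $h_{ib}(z_\ell)\le1$ form an initial segment. Their increments telescope to at most $s^{-1}\prod_{l\ne j}p_{il}(z)$. By (4.2), these contribute at most $1/s\le\tau$ in total.

The light increments at the other levels contribute at most $(2m-2)17m\tau$, by (4.8).

For the heavy increments, note that some wide mode differs from both $j$ and $l_a$. So $W_{ia}\le\tau w_{ij}$. By (4.4) and (4.2), they contribute at most $(2m-2)2\tau$.

Adding these bounds, and recalling that $w_{ij}$ depends only on $|z|$, we have

$$\sum_{i\in I}w_{ij}(z)^2\le34m^2\tau\qquad(z\in Z_{\ell_*}). \tag{4.9}$$

Now use $\Lambda_0$, for which $W_{ia}=w_{ia}$. By (4.8), the light increments contribute at most $17m^2\sqrt\tau$ to the absolute value of the signed sum. By (4.4) and (4.9), the heavy ones contribute at most $68m^3\sqrt\tau$. Since $m\geq3$, the lemma follows. □

*Proof of Proposition 4.1.* Fix an outcome for which the events in (4.1) and Lemma 4.2 both occur. Take $\mathcal U_i=\chi_iu_{i1}\otimes\cdots\otimes u_{im}$ for $i\in I$, in increasing order of $i$. The sign may be absorbed in a factor. The absence of conflicts gives (a). It also bounds the inner products in a wide mode by $m/s$, which gives (b).

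If $J'\subset I$ and $|J'|\le s/m$, then the Gram matrix of $(u_{ij})_{i\in J'}$ has norm at most 2 for wide $j$. Thus, for $z\in\mathbb B$,

$$\sum_{i\in J'}\langle u_{ij},z^{(j)}\rangle^2\le2,\qquad \sum_{i\in J'}|\mathcal U_iz|^{2/3}\le2. \tag{4.10}$$

The second bound follows from the first by the arithmetic-geometric mean inequality over the three wide modes.

Let $\mathcal H=\sum_{i\le k,\,i\notin J}\mathcal U_i$ and $z\in Z_{\ell_*}$. Let $J(z)$ consist of those $i\in I$ for which $|\langle u_{ij},z^{(j)}\rangle|>\tau$ in some wide mode. Applying (4.10) to sets of size $\lceil2/\tau^2\rceil$ shows that $|J(z)|\le6/\tau^2$.

Outside $J(z)$ we have $\mathcal U_iz=\chi_i\prod_j\varphi_{ij}(z)$. For every $i$, we have $|\prod_j\varphi_{ij}(z)|\le\tau^3$. Lemma 4.2 and (4.10) therefore give

$$|\mathcal Hz|\le\eta+2\max_{i\notin J}|\mathcal U_iz|^{1/3},\qquad \eta=74m^3\sqrt\tau+M\tau^3+6\tau.$$

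Every $x\in\mathbb B$ is within distance $\tau$, in each mode, of some $z\in Z_{\ell_*}$. Hence $\sigma(\mathcal H)\le\eta+2+m\tau\sigma(\mathcal H)$, so $\sigma(\mathcal H)\le4$ for small $\tau$. It follows that

$$|\mathcal Hx|\le\eta+4m\tau+2(m\tau)^{1/3}+2\max_{i\notin J}|\mathcal U_ix|^{1/3}.$$

This gives (c) when $\tau$ is small enough in terms of $m,\varepsilon,M$. □

## 5. A general tensor space of order at least three.

Apply Proposition 4.1 with $\varepsilon=10^{-6}4^{-m}$ and $M=2\varepsilon^{-6}$. Then $s$ and $\delta$ depend only on $m$. Let

$$\mathbb W=\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_{m-3}}\otimes(\mathbb R^{2sd})^{\otimes3},$$

and identify each wide factor with $\mathbb R^2\otimes\mathbb R^{sd}$. Define linear isometries $\iota_i:\mathbb V(3;2,2,2)\to\mathbb W$ by

$$\iota_i(y_1\otimes y_2\otimes y_3)=u_{i1}\otimes\cdots\otimes u_{i,m-3}\otimes(y_1\otimes u_{i,m-2})\otimes(y_2\otimes u_{i,m-1})\otimes(y_3\otimes u_{im}).$$

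Their ranges are mutually orthogonal.

**LEMMA 5.1.** *Let $\mathcal C_1,\dots,\mathcal C_N\in\mathbb V(3;2,2,2)$, and let $\mu=\max_i\sigma(\mathcal C_i)>0$. Suppose that each of the eight entries of $\mathcal C_i$, as a sequence in $i$, has total variation at most $6\mu$. Then $\mathcal T=\sum_i\iota_i(\mathcal C_i)$ satisfies $\sigma(\mathcal T)=\mu$. Its best rank-one approximations are exactly the tensors $\iota_i(\mathcal B)$, where $\sigma(\mathcal C_i)=\mu$ and $\mathcal B$ is a best rank-one approximation of $\mathcal C_i$.*

*Proof.* Assume that $\mu=1$. Let $\Pi_{ij}$ be the orthogonal projection onto $\mathbb Ru_{ij}$ for narrow $j$, and onto $\mathbb R^2\otimes u_{ij}$ for wide $j$. For $\mathcal X=x^{(1)}\otimes\cdots\otimes x^{(m)}\in\mathbb W$ with unit factors, put $b_i=\prod_j\|\Pi_{ij}x^{(j)}\|$. Then $\sum_ib_i^2\le1$ and $|\langle\iota_i(\mathcal C_i),\mathcal X\rangle|\le b_i$. We claim that if $|J_0|\le1$, then

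$$\Big|\sum_{i\notin J_0}\langle\iota_i(\mathcal C_i),\mathcal X\rangle\Big|\le\max_{i\notin J_0}b_i^{1/3}+169\varepsilon. \tag{5.1}$$

Let $J=J_0\cup\{i:b_i>\varepsilon^3\}$, so that $|J|\le M$. As in (4.10), Proposition 4.1(b) gives $\sum_{i\in J}b_i^{2/3}\le1+\varepsilon$. So the indices in $J\setminus J_0$ contribute at most $\max_{i\notin J_0}b_i^{1/3}+\varepsilon$.

In each wide mode, write $x^{(j)}=e_0\otimes x_0^{(j)}+e_1\otimes x_1^{(j)}$. Choosing one component in each wide mode gives tuples $x_\omega\in\mathbb B$, $\omega\in\{0,1\}^3$, with

$$\langle\iota_i(\mathcal C_i),\mathcal X\rangle=\sum_\omega(\mathcal C_i)_\omega\,\mathcal U_ix_\omega,\qquad|\mathcal U_ix_\omega|\le b_i.$$

By Proposition 4.1(c), the partial sums of $\mathcal U_ix_\omega$ over $i\notin J$ are at most $3\varepsilon$ in absolute value. By summation by parts, the indices outside $J$ contribute at most $8(1+6)3\varepsilon=168\varepsilon$. This proves (5.1).

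Now suppose that $|\langle\mathcal T,\mathcal X\rangle|\ge1$. By (5.1), some $i$ has $b_i\ge(1-169\varepsilon)^3$. Write $x^{(j)}=y^{(j)}+z^{(j)}$ with $y^{(j)}=\Pi_{ij}x^{(j)}$, and let $\zeta=\max_j\|z^{(j)}\|$. Then $b_i^2\le1-\zeta^2$, so $\zeta^2\le1014\varepsilon$.

Expand $\langle\mathcal T-\iota_i(\mathcal C_i),\mathcal X\rangle$ into $2^m$ terms. The terms with at most one factor $z^{(j)}$ vanish by two-orthogonality. To each other term, apply (5.1) with $J_0=\{i\}$ after normalizing the factors.

If the term has a factor $y^{(j)}$ in a wide mode, then all its numbers $b_{i'}$ with $i'\ne i$ are at most $\varepsilon/M\le\varepsilon^3$. So the term is at most $170\varepsilon\zeta^2$ in absolute value. Otherwise it has at least three factors $z^{(j)}$, and is at most $2\zeta^3$. Therefore

$$1\le b_i+2^m(170\varepsilon+2\zeta)\zeta^2\le1-\frac{\zeta^2}2+\frac{\zeta^2}{10}.$$

Hence $\zeta=0$. This means that $\mathcal X=\iota_i(\mathcal Y)$ for a unit rank-one tensor $\mathcal Y$. Since $\langle\mathcal T,\iota_i(\mathcal Y)\rangle=\langle\mathcal C_i,\mathcal Y\rangle$ for all $i$ and $\mathcal Y$, both conclusions follow. □

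We can now prove the main result.

**THEOREM 5.2.** *For each $m\ge3$ there is $c_m>0$ with the following property. For all $2\le n_1\le\cdots\le n_m$, there are an integer $Q\ge c_mn_1\cdots n_{m-1}$ and a nonzero $\mathcal A\in\mathbb V(m;n_1,\dots,n_m)$ such that the run on $\mathcal A$ is unique and*

$$\|\mathcal A^{(k)}\|=5^{-k/(2Q)}\|\mathcal A\|\qquad\text{for all }k\ge0.$$

*Proof.* Suppose first that $n_{m-2}\ge2s$. Put $d=\lfloor n_{m-2}/(2s)\rfloor$, put $d_j=\min(n_j,d)$ for narrow $j$, and let $R=\lfloor n_{m-1}/(2sd)\rfloor$. Then $\mathbb V$ contains $R$ copies of $\mathbb W$ which use the same subspaces in the first $m-2$ modes, and mutually orthogonal subspaces in each of the last two. Let $Q=NR$. Since $d\ge n_{m-2}/(4s)$, $d_j\ge n_j/(4s)$ for narrow $j$, and $R\ge n_{m-1}/(2n_{m-2})$, we have

$$Q\ge\tfrac12\delta(4s)^{1-m}D.$$

If $n_{m-2}<2s$, take instead $\mathbb W$ of format $1\times\cdots\times1\times2\times2\times2$, with $N=1$ and the obvious isometry. The conclusion of Lemma 5.1 is then trivial. There is room for $Q=R=\lfloor n_{m-1}/2\rfloor\ge\frac14(2s)^{2-m}D$ copies.

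In either case, let $\mathcal T_r$ lie in the $r$th copy. For unit vectors $x^{(j)}$, let $x_r^{(j)}$ be their projections onto the factors of that copy. By the Cauchy–Schwarz inequality in the last two modes,

$$\Big|\sum_r\mathcal T_rx\Big|\le\sum_r\sigma(\mathcal T_r)\prod_j\|x_r^{(j)}\|\le\max_r\sigma(\mathcal T_r). \tag{5.2}$$

If only one $r$ attains the maximum, then equality forces every $x^{(j)}$ to lie in the corresponding factor of that copy.

Number the $Q$ isometries as $\iota_0,\dots,\iota_{Q-1}$, copy after copy, keeping their order within each copy. Let $q=5^{-1/(2Q)}$, and let $\mathcal G$ be as in Proposition 3.2. For $l=aQ+i$ with $a\geq 0$ and $0\le i<Q$, put

$$\mathcal E_l=\iota_i\big(q^i\mathcal G^{(a)}\big).$$

Then $\sigma(\mathcal E_l)=q^l\sigma(\mathcal G)$ and $\|\mathcal E_l\|=q^l\|\mathcal G\|$. Define

$$\mathcal A_k=\mathcal E_k+\mathcal E_{k+1}+\cdots+\mathcal E_{k+Q-1}.$$

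These summands lie in different ranges, so they are orthogonal and $\|\mathcal A_k\|=q^k\|\mathcal A_0\|$.

Write $k=aQ+b$ with $0\le b<Q$. In $\mathcal A_k$, the argument of $\iota_i$ is $q^i\mathcal G^{(a+1)}$ for $i<b$, and $q^i\mathcal G^{(a)}$ for $i\ge b$. Within one copy of $\mathbb W$, each entry sequence thus consists of at most two monotone pieces. It is bounded in absolute value by the number $\mu$ of that copy, so its total variation is at most $6\mu$. Hence Lemma 5.1 applies in every copy.

Among the summands, $\mathcal E_k$ has strictly the largest value of $\sigma$. By Lemma 5.1 and (5.2), the only best rank-one approximation of $\mathcal A_k$ is

$$\iota_b\big(q^b(\mathcal G^{(a)}-\mathcal G^{(a+1)})\big)=\mathcal E_k-\mathcal E_{k+Q}.$$

Subtracting it leaves $\mathcal A_{k+1}$. So $\mathcal A=\mathcal A_0$ has the required run. □

**COROLLARY 5.3.** *Let $m\ge3$ and $C_m=(\log5)/c_m$. Every $\mathbb V=\mathbb V(m;n_1,\dots,n_m)$ satisfies*

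$$\mathrm{App}(\mathbb V)^2\le1-\gamma(\mathbb V)^2\le C_m\,\mathrm{App}(\mathbb V)^2.$$

*For every $0<\eta<1$, the worst-case number of steps needed to reach $\|\mathcal A^{(k)}\|\le\eta\|\mathcal A\|$ lies between $2C_m^{-1}D\log(1/\eta)$ and $\lceil2D\log(1/\eta)\rceil$.*

*Proof.* By Theorem 5.2, $1-\gamma(\mathbb V)^2\le1-5^{-1/Q}\le C_m/D$. The run in that theorem needs at least $2Q\log(1/\eta)/\log5$ steps. The remaining inequalities follow from (2.1). □

The tensor in Theorem 5.2 has

$$\frac{\sigma(\mathcal A^{(k)})}{\|\mathcal A^{(k)}\|}=\sqrt{1-5^{-1/Q}}\le\sqrt{C_m}\,\mathrm{App}(\mathbb V)$$

for every $k$. Thus all of its residuals are within a constant factor of being extremal for the best rank-one approximation ratio.

## 6. Three open questions.

1. Our proof gives a very large $C_m$. Can $C_m$ be taken polynomial in $m$, or even independent of $m$?
2. Does the analogue of Corollary 5.3 hold for symmetric and biquadratic tensor spaces? Our construction does not transfer directly. For example, two-orthogonal symmetric rank-one tensors are orthogonal in every mode.
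3. For which spaces does the algorithm converge superlinearly on almost every tensor? Theorem 3.3 shows that $\mathbb V(3;2,2,2)$ is one of them, and Theorem 5.2, which concerns the worst case, excludes none.
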